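# Size-Independent Iteration Bounds for Predictor-Corrector Interior-Point Algorithms on Locally Coupled Monotone SDLCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study predictor-corrector interior-point algorithms with the Monteiro-Zhang search directions for block-diagonal monotone semidefinite linear complementarity problems. We show that the matrix order $n$ in their iteration bounds can be replaced by a *local size* $\nu\le n$. Suppose that the blocks, the data and the variables are uniformly bounded, that the interactions decay exponentially in a metric of polynomial growth, and that a uniform Slater point is given. Then the number of iterations needed for accuracy $\epsilon$ in every block is bounded independently of the number of blocks. The bound is polynomial in $1/\epsilon$ in general, and is $O(\log(1/\epsilon))$ for strongly monotone problems with uncoupled constraints. This gives horizon-independent bounds in constrained optimal control.

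For chains with uncoupled constraints and monotonicity modulus $\sigma\ge0$, we determine the best worst-case iteration count of predictor-corrector algorithms that stay in the blockwise wide neighborhood. For small $\sigma+\epsilon$, it has order $(\sigma+\epsilon)^{-1/2}\log(2+\sigma/\epsilon)$. For convex quadratic objectives, it has order $(\sigma+\epsilon)^{-1/4}\log(2+\sigma/\epsilon)$.

## 1 Introduction

The standard iteration bounds for interior-point algorithms grow with the size of the problem, while observed iteration counts often hardly do. Many large problems consist of small pieces that interact with their neighbors, such as the stages of a control problem. For a broad class of such problems, we prove bounds that do not grow at all.

Let $\mathcal S$ be the space of symmetric block-diagonal matrices $X=\mathrm{diag}(X_1,\dots,X_m)$ with blocks of orders $n_1,\dots,n_m$. Put $n=\sum_j n_j$ and $X\bullet Y=\mathrm{Tr}\,XY$. Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $\dim\mathcal S$, parallel to the linear subspace $\mathcal F_0$. We assume that it is monotone, that is, $dX\bullet dY\ge0$ for all $(dX,dY)\in\mathcal F_0$. The semidefinite linear complementarity problem (SDLCP) of Kojima, Shindoh and Hara [6] is

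$$\text{find }(X,Y)\in\mathcal F\ \text{ with }\ X\succeq O,\ \ Y\succeq O,\ \ X\bullet Y=0. \tag{1}$$

It includes linear, convex quadratic and semidefinite programming.

Path-following algorithms linearize $XY=\tau I$ and symmetrize the result with Zhang's operator [18],
$$H_P(Z)=\tfrac12\left[PZP^{-1}+(PZP^{-1})^{T}\right].$$
Monteiro and Zhang [10] analyzed long steps for scalings in the class
$$\mathcal P(X,Y)=\{P\text{ nonsingular}: PXYP^{-1}\text{ is symmetric}\},$$
which yields the Nesterov-Todd and HKM directions among others. Shida [12] combined these directions with the predictor-corrector scheme of [5]. From a feasible start he obtained $O(\sqrt{\kappa_\infty}\,n\log(1/\epsilon))$ iterations, where $\kappa_\infty$ depends on the scalings. Short-step algorithms need $O(\sqrt n\log(1/\epsilon))$ iterations [6, 9].

Later work replaced $n$, up to logarithms, by the rank of the constraints [7, 14], or lowered the exponent for M-matrices [17]. These bounds still grow polynomially with the number of blocks. Stage structure and small treewidth have been used to make iterations cheaper [4, 11], without removing the growth in their number. Function-space analyses such as [16] concern a different limit, the refinement of a mesh on a fixed domain, and use smoothing by the state equation.

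In this paper, we use the fact that a locally coupled problem is monotone, or almost so, for many weighted inner products $\sum_jw_j\,dX_j\bullet dY_j$ at once. A weight concentrated near block $i$ bounds the Newton direction in that block by the number of nearby variables, instead of by $n$. This leads to the local size $\nu$.

Under Hypothesis 3.1, with growth exponent $d$ and monotonicity modulus $\sigma\in[0,1]$, we obtain iteration bounds of the following orders.

| Problem | Long-step rule | Short-step rule |
|---|---|---|
| general | $(\epsilon(\sigma+\epsilon))^{-d/2}$ | $(\epsilon(\sigma+\epsilon))^{-d/4}$ |
| uncoupled constraints | $(\sigma+\epsilon)^{-d}\log(2+\sigma/\epsilon)$ | $(\sigma+\epsilon)^{-d/2}\log(2+\sigma/\epsilon)$ |
| uncoupled constraints, symmetric operator | $(\sigma+\epsilon)^{-d/2}\log(2+\sigma/\epsilon)$ | $(\sigma+\epsilon)^{-d/4}\log(2+\sigma/\epsilon)$ |

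Here $\epsilon$ is the accuracy in each block, and no constant depends on $m$. Neither strict complementarity nor nondegeneracy is assumed. The long-step rule is that of [12] with exact line searches and with the neighborhood imposed on each block. It does not use $\nu$, $\sigma$, $d$ or the metric. For $d=1$, we prove lower bounds matching the short-step entries in the last two rows.

Conjugation by exponential weights is due to Combes and Thomas [2]. Related decay estimates are known for inverses of band matrices [3] and, under regularity conditions, for the sensitivity of solutions of graph-structured programs [13]. Here the estimates must hold along the whole path, where the Newton systems become arbitrarily ill-conditioned. Weights that appear only in the analysis were used by Ma, Végh and Vladu [8] to improve the dependence on the handicap. Lower bounds in terms of $n$ for long-step algorithms were given by Todd and Ye [15].

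Section 2 analyzes the algorithm in terms of $\nu$. Section 3 bounds $\nu$, and Section 4 proves the lower bounds.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. For $X\succ O$, let $\|U\|_X=\|X^{-1/2}UX^{-1/2}\|_F$.

## 2 Predictor-Corrector Interior-Point Algorithm

Fix $\gamma\in(0,1)$ and $\rho\ge1$. Constants hidden in $O(\cdot)$ may always depend on them. The blockwise wide neighborhood is
$$N_W(\gamma,\tau)=\left\{(X,Y):X,Y\succ O,\ \ \lambda_{\min}(X_jY_j)\ge(1-\gamma)\tau,\ \ \frac{X_j\bullet Y_j}{n_j}\le(1+\rho\gamma)\tau\ \ \forall j\right\}.$$

To allow a dual infeasible start, fix $G\in\mathcal S$ and put $\mathcal F(\tau)=\mathcal F+\tau(O,G)$. At a positive definite pair $(X,Y)\in\mathcal F(\tau)$, choose any $P_j\in\mathcal P(X_j,Y_j)$ and solve

$$\begin{aligned}&(X+dX,\;Y+dY)\in\mathcal F(\beta\tau),\\ &H_{P_j}(dX_jY_j+X_jdY_j)=\beta\tau I-H_{P_j}(X_jY_j)\qquad(j=1,\dots,m).\end{aligned}\tag{2}$$

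The predictor has $\beta=0$ and the corrector has $\beta=1$. A step of length $\alpha\in[0,1]$ gives

$$(X(\alpha),Y(\alpha))=(X,Y)+\alpha(dX,dY)\in\mathcal F(\tau(\alpha)),\qquad \tau(\alpha)=(1-\alpha+\alpha\beta)\tau. \tag{3}$$

We omit the index $j$ when working in one block.

**Lemma 2.1.** *The system (2) has a unique solution. In each block there are a nonsingular matrix $B$ and numbers $x_a>0$ such that $BXB^T=I$, $B^{-T}YB^{-1}=\Lambda=\mathrm{diag}(\lambda_a)$, and the second equation of (2) is equivalent to*

$$V+\mu\circ U=\beta\tau I-\Lambda,\qquad \mu_{ab}=\frac{x_b\lambda_a+x_a\lambda_b}{x_a+x_b}, \tag{4}$$

*where $U=B\,dX\,B^T$ and $V=B^{-T}dY\,B^{-1}$.*

*Proof:* The matrices $PXP^T$ and $P^{-T}YP^{-1}$ commute. Multiplying $P$ on the left by an orthogonal matrix does not change the solutions of (2). So, as in [10], we may assume that these matrices are $\mathrm{diag}(x_a)$ and $\mathrm{diag}(y_a)$. Put $B=\mathrm{diag}(x_a)^{-1/2}P$ and $\lambda_a=x_ay_a$. Entry $(a,b)$ of the equation is
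$$\frac{(y_a+y_b)\sqrt{x_ax_b}}2\,U_{ab}+\frac{x_a+x_b}{2\sqrt{x_ax_b}}\,V_{ab}=(\beta\tau I-\Lambda)_{ab},$$
which is (4).

The system (2) is square. A solution of its homogeneous version satisfies $0\le dX\bullet dY=-\sum_j\sum_{a,b}\mu_{ab}U_{ab}^2$, and therefore vanishes. ∎

**Hypothesis 2.2.** A point $(X^0,Y^0)\in N_W(\gamma,\tau^0)\cap\mathcal F(\tau^0)$ is given. There is $\omega\ge0$ such that $\|X^{1/2}GX^{1/2}\|\le\omega$ whenever $0<\tau\le\tau^0$ and $(X,Y)\in N_W(\gamma,\tau)\cap\mathcal F(\tau)$.

We assume this for the rest of the section. For a feasible start, take $G=O$ and $\omega=0$.

**Algorithm 2.3.**

*Step 0:* Choose $\epsilon\in(0,\tau^0/2]$. Let $k=0$.

*Step 1 (Corrector Step):* Solve (2) at $(X^k,Y^k,\tau^k)$ with $\beta=1$, and take the step (3).

- *Long-step rule:* choose $\alpha\in[0,1]$ to minimize the $\gamma'\ge0$ for which the new point lies in $N_W(\gamma',\tau^k)$.
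- *Short-step rule:* take $\alpha=1$.

*Step 2 (Predictor Step):* Solve (2) at the new point with $\beta=0$. Take the step (3), and call the result $(X^{k+1},Y^{k+1},\tau^{k+1})$.

- *Long-step rule:* take the largest $\alpha\le1-\epsilon/\tau^k$ such that $(X(\alpha'),Y(\alpha'))\in N_W(\gamma,\tau(\alpha'))$ for all $\alpha'\in[0,\alpha]$.
- *Short-step rule:* take a prescribed length $\alpha=\theta_k$.

*Step 3:* If $\tau^{k+1}\le\epsilon$, stop. Otherwise increase $k$ by one and return to Step 1.

**Definition 2.4.** For $0<\tau\le\tau^0$, let $\mathcal W(\tau)$ be the set of $w\in\mathbb R^m_+$ such that

$$\sum_jw_j\,dX_j\bullet dY_j\ \ge\ -\frac{(1-\gamma)\tau'}4\sum_jw_j\left(\|dX_j\|_{X_j}^2+\|dY_j\|_{Y_j}^2\right) \tag{5}$$

for all $\tau'\in[\tau,\tau^0]$, all $(X,Y)\in N_W(\gamma,\tau')\cap\mathcal F(\tau')$ and all $(dX,dY)\in\mathcal F_0$. Put $n(w)=\sum_jw_jn_j$. The *local size* is
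$$\nu(\tau)=\max_i\ \min\{n(w):w\in\mathcal W(\tau),\ w_i=1\}.$$
Let $\nu_{\mathcal F}$ be the number obtained when the right-hand side of (5) is replaced by zero.

The function $\nu$ is nonincreasing, and $\nu_{\mathcal F}$ depends only on $\mathcal F_0$. Monotonicity allows $w=(1,\dots,1)$, so
$$\max_jn_j\le\nu(\tau)\le\nu_{\mathcal F}\le n.$$

Put $c_\gamma=(1-\gamma)^{-1}+1+\rho\gamma$. In block $j$, define
$$R_j=\beta\tau I-\Lambda+(1-\beta)\tau B^{-T}G_jB^{-1},\qquad E_j=\sum_{a,b}\mu_{ab}U_{ab}^2,\qquad Q_j=\sum_{a,b}\frac{(R_j)_{ab}^2}{\mu_{ab}}.$$

**Lemma 2.5.** *Let $0<\tau\le\tau^0$ and $(X,Y)\in N_W(\gamma,\tau)\cap\mathcal F(\tau)$. Then*

$$\sum_jw_jE_j\le2\sum_jw_jQ_j\qquad\text{for every }w\in\mathcal W(\tau). \tag{6}$$

*In particular, $E_i\le\Delta\tau$ for every $i$, where $\Delta=4c_\gamma(1+\omega^2)\nu(\tau)$.*

*Proof:* Put $dY'=dY+(1-\beta)\tau G$, so that $(dX,dY')\in\mathcal F_0$. In block $j$, let $V'=B^{-T}dY_j'B^{-1}$ and $E_j'=\sum_{a,b}(V'_{ab})^2/\mu_{ab}$. By (4), $V'+\mu\circ U=R_j$. Hence
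$$E_j+E_j'+2\,dX_j\bullet dY_j'=Q_j.$$
Since $\mu_{ab}$ lies between $\lambda_a$ and $\lambda_b$,
$$(1-\gamma)\tau\|dX_j\|^2_{X_j}\le E_j,\qquad (1-\gamma)\tau\|dY_j'\|^2_{Y_j}=\sum_{a,b}\frac{(1-\gamma)\tau}{\lambda_a\lambda_b}(V'_{ab})^2\le E_j'.$$
Thus (5) gives $\frac12\sum_jw_j(E_j+E_j')\le\sum_jw_jQ_j$, which proves (6).

Next,

$$\sum_a\frac{(\beta\tau-\lambda_a)^2}{\lambda_a}\le\sum_a\left(\frac{\tau^2}{\lambda_a}+\lambda_a\right)\le c_\gamma n_j\tau. \tag{7}$$

Also $\|B^{-T}G_jB^{-1}\|_F\le\omega\sqrt{n_j}$. Therefore $Q_j\le2c_\gamma(1+\omega^2)n_j\tau$. Now apply (6) with $w_i=1$ and $n(w)\le\nu(\tau)$. ∎

The next estimate holds for all scalings, so the number $\kappa_\infty$ does not enter our bounds.

**Lemma 2.6.** *In the setting of Lemma 2.5, let $0\le\alpha\le1/(2\Delta)$ and $0<\lambda_*\le\min\{\tau,\lambda_{\min}(XY)\}$. Then $X(\alpha)\succ O$ and, for every $j$,*
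$$\begin{aligned}\lambda_{\min}(X_j(\alpha)Y_j(\alpha))&\ge(1-\alpha)\lambda_*+\alpha\beta\tau-4\alpha^2\Delta\tau,\\ X_j(\alpha)\bullet Y_j(\alpha)/n_j&\le(1-\alpha)X_j\bullet Y_j/n_j+\alpha\beta\tau+\alpha^2\Delta\tau.\end{aligned}$$

*Proof:* We have $\|U\|_F^2\le\Delta/(1-\gamma)\le\Delta^2$. So $\alpha\|U\|\le1/2$ and $I+\alpha U\succ O$.

Define $L_{ab}=x_bU_{ab}/(x_a+x_b)$ and $D=\Lambda-\lambda_*I\succeq O$. Then
$$U=L+L^T,\qquad\mu\circ U=\Lambda L+L^T\Lambda,\qquad \mathrm{Tr}\,L^TDL\le\sum_{a,b}\frac{\lambda_ax_b}{x_a+x_b}U_{ab}^2=\frac{E_j}2.$$
Completing the square and using $\alpha\le1/2$, we obtain
$$(1-\alpha)D-\alpha(DL+L^TD)\succeq-\frac{\alpha^2}{1-\alpha}L^TDL\succeq-\alpha^2E_jI.$$
With $\lambda(\alpha)=(1-\alpha)\lambda_*+\alpha\beta\tau$, equation (4) therefore yields
$$\Lambda+\alpha V\succeq(\lambda(\alpha)-\alpha^2E_j)I-\alpha\lambda_*U.$$
Multiply on both sides by $(I+\alpha U)^{1/2}$. The right-hand side then has the eigenvalues
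$$\lambda(\alpha)+\alpha^2\left[(\beta\tau-\lambda_*)u-\lambda_*u^2-(1+\alpha u)E_j\right],$$
where $u$ runs through the eigenvalues of $U$. The three terms in brackets are at least $-\Delta\tau$, $-\Delta\tau$ and $-\frac32\Delta\tau$. This proves the first inequality.

For the second, (4) gives
$$(I+\alpha U)\bullet(\Lambda+\alpha V)=(1-\alpha)\mathrm{Tr}\,\Lambda+\alpha\beta\tau n_j+\alpha^2U\bullet V.$$
By (4) and (7),
$$U\bullet V\le\sum_a\left[(\beta\tau-\lambda_a)U_{aa}-\lambda_aU_{aa}^2\right]\le c_\gamma n_j\tau/4\le\Delta n_j\tau.\qquad∎$$

**Theorem 2.7 (Long steps).** *Under Hypothesis 2.2 and for any choice of scalings, Algorithm 2.3 with the long-step rule stops after*
$$O\Big((1+\omega^2)\sum_{l\ge0:\ 2^l\epsilon\le\tau^0}\nu(2^l\epsilon)\Big)$$
*iterations. From a feasible start, this is $O(\nu_{\mathcal F}\log(\tau^0/\epsilon))$.*

*Proof:* Let $\tau=\tau^k$ and $\xi=\gamma^2/(16\Delta)$. Apply Lemma 2.6 to the corrector with $\lambda_*=(1-\gamma)\tau$ and $\alpha=\gamma/(8\Delta)$. Since $\alpha\gamma=2\xi$ and $4\alpha^2\Delta=\xi$, this step reaches $N_W(\gamma-\xi,\tau)$. Hence so does the line search.

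Next apply the lemma to the predictor with $\lambda_*=(1-\gamma+\xi)\tau$. For $\alpha\le\gamma/(16\Delta)$ we have $4\alpha^2\Delta\le\xi/4\le(1-\alpha)\xi$. So the point (3) lies in $N_W(\gamma,(1-\alpha)\tau)$.

Consequently, every iteration except possibly the last satisfies
$$\tau^{k+1}\le\left(1-\frac{\gamma}{64c_\gamma(1+\omega^2)\nu(\tau^k)}\right)\tau^k.$$
Thus $O((1+\omega^2)\nu(2^l\epsilon))$ iterations start in the interval $(2^l\epsilon,2^{l+1}\epsilon]$. ∎

**Theorem 2.8 (Short steps).** *Assume Hypothesis 2.2 and $X^0Y^0=\tau^0I$. Suppose that*
$$0<\theta_k\le\frac{\gamma}{100(1+\omega)\sqrt{\nu(\tau^k)}},\qquad\theta_{k+1}\ge\frac{\theta_k}2.$$
*Then, for any choice of scalings, every point generated by the short-step rule lies in $N_W(\gamma,\tau)$ for its value of $\tau$. In particular, a suitable constant $\theta_k$ gives $O((1+\omega)\sqrt{\nu(\epsilon)}\log(\tau^0/\epsilon))$ iterations.*

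*Proof:* In block $j$, let $\eta_j=\|\Lambda/\tau-I\|_F$. Write $\|\eta\|_w=(\sum_jw_j\eta_j^2)^{1/2}$, and define $\|U\|_w$ in the same way from the numbers $\|U_j\|_F$. At iteration $k$, put $\tau=\tau^k$, $\vartheta=(1+\omega)\theta_k$ and $h=\vartheta\sqrt{\nu(\tau)}\le\gamma/100$. We prove by induction that $X,Y\succ O$ and

$$\|\eta\|_w\le\vartheta\sqrt{n(w)}\qquad\text{for all }w\in\mathcal W(\tau). \tag{8}$$

This holds initially. It implies $\eta_j\le h$, so $(X,Y)\in N_W(\gamma,\tau)$ and $|\mu_{ab}-\tau|\le h\tau$.

Consider either step of the iteration from a point satisfying (8). Since $\alpha(1-\beta)\le\theta_k$, we have $\alpha\|R_j\|_F\le\tau(\eta_j+\vartheta\sqrt{n_j})$. By (6),
$$\alpha\|U\|_w\le\frac{2\sqrt2}{1-h}\,\vartheta\sqrt{n(w)}\le3\vartheta\sqrt{n(w)}.$$
Hence $\alpha\|U_j\|_F\le3h$, and (4) gives $\alpha\|V_j\|_F\le5.1h\tau$. In each block,
$$(I+\alpha U)(\Lambda+\alpha V)-\tau(\alpha)I=(1-\alpha)(\Lambda-\tau I)+\alpha(U\Lambda-\mu\circ U)+\alpha^2UV.$$
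Here $\|U\Lambda-\mu\circ U\|_F\le2h\tau\|U\|_F$ and $\tau(\alpha)\ge0.99\tau$. The Euclidean norm of the eigenvalues of a matrix is at most its Frobenius norm. So the new errors satisfy
$$\eta_j^+\le\frac{(1-\alpha)\tau}{\tau(\alpha)}\,\eta_j+8h\alpha\|U_j\|_F.$$
Since $I+\alpha U\succ O$ and $\eta_j^+<1$, the new pair is positive definite.

The coefficient of $\eta_j$ is $0$ for the corrector and $1$ for the predictor. After the corrector, $\|\eta\|_w\le24h\vartheta\sqrt{n(w)}$, so (8) still holds. After the predictor,
$$\|\eta\|_w\le48h\vartheta\sqrt{n(w)}\le(1+\omega)\theta_{k+1}\sqrt{n(w)}.$$
As $\mathcal W(\tau^{k+1})\subset\mathcal W(\tau^k)$, the induction is complete. ∎

**Remark 2.9.** The last bound of Theorem 2.8 can be attained without knowing $\nu$ or $\omega$. Try the constant lengths $1/2,1/4,\dots$, and restart whenever a point leaves the neighborhood. The costs of the runs are bounded by a geometric series.

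## 3 Locally Coupled Problems

Let $z=(z_1,\dots,z_m)$, where each $z_j$ is a vector, and let
$$X(z)=\bar X+Az,\qquad (Az)_j=\sum_lA_{jl}z_l,$$
where $A_{jl}$ maps vectors linearly to symmetric matrices with the Frobenius norm. Let $M=(M_{jl})$ satisfy $z^TMz\ge\sigma|z|^2$ for some $\sigma\in[0,1]$. We consider (1) with

$$\mathcal F=\{(X(z),Y):A^*Y=Mz+q\}. \tag{9}$$

This is the Karush-Kuhn-Tucker system of the variational inequality for $Mz+q$ over $\{z:X(z)\succeq O\}$. For symmetric $M$, it describes the minimization of $\frac12z^TMz+q^Tz$. We call the constraints *uncoupled* if $A_{jl}=0$ for $j\ne l$.

**Hypothesis 3.1.** There are $K\ge1$, $d\ge1$ and a metric $\mathrm{dist}$ on $\{1,\dots,m\}$ such that, for every $j$:

- (a) $\#\{l:\mathrm{dist}(j,l)\le s\}\le K(1+s)^d$ for all $s\ge0$;
- (b) $\sum_l(\|T_{jl}\|+\|T_{lj}\|)\,e^{\mathrm{dist}(j,l)}\le K$ for $T=M$ and for $T=A$;
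- (c) $n_j\le K$, $|q_j|\le K$ and $K^{-1}I\preceq\bar X_j\preceq KI$;
- (d) for every $z$, $X_j(z)\succeq O$ implies $|z_j|\le K$.

For example, bounded nearest-neighbor interactions on a subset of $\mathbb Z^d$ satisfy (a) and (b). Condition (c) places a uniform Slater point at $z=0$. In this section we assume Hypothesis 3.1, and constants depend only on $K,d,\gamma,\rho$.

Suppose that $X_j(z)\succ O$ and $\|(A\,dz)_j\|_{X_j(z)}\le1$. Then $X_j(z\pm dz)\succeq O$, so (d) gives $|dz_j|\le K$. By homogeneity,

$$|dz_j|\le K\|(A\,dz)_j\|_{X_j(z)}\qquad\text{for every }dz. \tag{10}$$

In particular, $A$ is injective and $\dim\mathcal F=\dim\mathcal S$. On $\mathcal F_0$ we have $dX\bullet dY=dz^TM\,dz\ge0$.

We use the explicit starting point

$$\tau^0=K^2,\qquad X^0=\bar X,\qquad Y^0=\tau^0\bar X^{-1}. \tag{11}$$

By (10) at $z=0$ and the Riesz representation theorem, there are symmetric $\bar Y_j$ with
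$$\bar Y_j\bullet(A\,dz)_j=q_j^Tdz_j\ \ \text{for all }dz,\qquad\|\bar X_j^{1/2}\bar Y_j\bar X_j^{1/2}\|_F\le K^2.$$
Then $A^*\bar Y=q$. Put $G=\bar X^{-1}-\bar Y/\tau^0$, so that $(X^0,Y^0)\in\mathcal F(\tau^0)$ and $O\preceq G\preceq2KI$. If $X(z)\succeq O$, then $\|X(z)\|\le K+K^2$. Thus Hypothesis 2.2 holds with $\omega=2K(K+K^2)$.

The algorithm does not need $\bar Y$, because $\mathcal F(\tau)$ is described by

$$X=X(z),\qquad A^*Y=Mz+q+\tau\left(A^*\bar X^{-1}-q/\tau^0\right). \tag{12}$$

Fix a block $i$ and $\delta\in(0,1]$. Put $v_j=e^{-\delta\,\mathrm{dist}(i,j)}$, and let $\mathcal D$ multiply block $j$ by $v_j$. The triangle inequality, convexity of the exponential and (a) give

$$\left|\frac{v_l}{v_j}-1\right|\le\delta e^{\mathrm{dist}(j,l)},\qquad \sum_jv_j\le K\int_0^\infty e^{-s}(1+s/\delta)^d\,ds=O(\delta^{-d}). \tag{13}$$

We first bound the multipliers in each block.

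**Lemma 3.2.** *There is a constant $K_1\ge K$ such that $\|Y\|\le K_1$ whenever $0<\tau\le\tau^0$ and $(X,Y)\in N_W(\gamma,\tau)\cap\mathcal F(\tau)$.*

*Proof:* Write $X=X(z)$, fix $i$, and take $\delta=1/(2K^3)$. We have
$$\sum_jv_j(\bar X_j-X_j)\bullet Y_j=-(\mathcal Dz)^TA^*Y-\big((\mathcal DA-A\mathcal D)z\big)\bullet Y.$$
By (12) and (b)–(d), all blocks of $z$ and of $A^*Y$ are bounded. So the first term on the right is $O(\sum_jv_j)$.

By (13), block $j$ of $(\mathcal DA-A\mathcal D)z$ has norm at most $\delta K^2v_j$. So the second term is at most $(2K)^{-1}\sum_jv_j\mathrm{Tr}\,Y_j$.

The left-hand side is at least $K^{-1}\sum_jv_j\mathrm{Tr}\,Y_j-O(\sum_jv_j)$. Hence
$$\mathrm{Tr}\,Y_i\le\sum_jv_j\mathrm{Tr}\,Y_j=O\Big(\sum_jv_j\Big)=O(1).\qquad∎$$

Let $p=1$. If $M$ is symmetric, we may take $p=2$ instead. Define the *interaction length*
$$r(\tau)=\begin{cases}(\sigma+\tau)^{-1/p}&\text{for uncoupled constraints},\\ (\tau(\sigma+\tau))^{-1/2}&\text{for general constraints}.\end{cases}$$

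**Lemma 3.3.** *We have $\nu(\tau)=O(r(\tau)^d)$ for $0<\tau\le\tau^0$.*

*Proof:* Fix $i$ and let $w_j=v_j^2$. Then $w_i=1$ and $n(w)=O(\delta^{-d})$. We show that $w\in\mathcal W(\tau)$ for some $\delta$ of order $1/r(\tau)$.

By (b), (13) and Schur's test,
$$\|\mathcal D^{\pm1}T\mathcal D^{\mp1}-T\|\le K\delta\qquad(T=M,A).$$
If $M$ is symmetric, the symmetric part of $\mathcal DM\mathcal D^{-1}-M$ has the blocks $(\cosh\log(v_j/v_l)-1)M_{jl}$. Since $\cosh(\delta s)-1\le\delta^2e^s$ for $s\ge0$, its norm is at most $K\delta^2$.

Let $(dX,dY)\in\mathcal F_0$, so that $dX=A\,dz$ and $A^*dY=M\,dz$. Put $\zeta=\mathcal D\,dz$ and $W=\mathcal D\,dY$. Then
$$\begin{aligned}\sum_jw_j\,dX_j\bullet dY_j&=\zeta^T\mathcal DM\mathcal D^{-1}\zeta+\big((\mathcal DA\mathcal D^{-1}-\mathcal D^{-1}A\mathcal D)\zeta\big)\bullet W\\ &\ge(\sigma-K\delta^p)|\zeta|^2-2K\delta\,|\zeta|\,\|W\|_F.\end{aligned}$$
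The last term is absent for uncoupled constraints.

Put $c=(1-\gamma)/(4K_1^2)$. By (10) and Lemma 3.2, the right-hand side of (5) is at most $-c\tau(|\zeta|^2+\|W\|_F^2)$. It therefore suffices that

$$(\sigma+c\tau-K\delta^p)|\zeta|^2+c\tau\|W\|_F^2-2K\delta\,|\zeta|\,\|W\|_F\ge0. \tag{14}$$

For uncoupled constraints, omit the last term and take $\delta=(c(\sigma+\tau)/K)^{1/p}$.

In general, take $\delta=c\sqrt{\tau(\sigma+\tau)}/(2K)$. The first coefficient in (14) is then at least $c(\sigma+\tau)/2$. Its product with $c\tau$ is at least $K^2\delta^2$, so (14) holds.

Both choices satisfy $\delta\le1$, because $c(\sigma+\tau)\le1/2$. ∎

**Theorem 3.4 (Size-independent complexity).** *Assume Hypothesis 3.1, let $0<\epsilon\le1/2$, and start Algorithm 2.3 at (11) with any scalings. Put $s=d$ for the long-step rule. Put $s=d/2$ for the short-step rule with $\theta_k=c\,r(\tau^k)^{-d/2}$, where $c>0$ is a sufficiently small constant. Then the number of iterations is*
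$$O\big((\epsilon(\sigma+\epsilon))^{-s/2}\big)$$
*for general constraints, and*
$$O\big((\sigma+\epsilon)^{-s/p}\log(2+\sigma/\epsilon)\big)$$
*for uncoupled constraints. The final point has $X=X(z)\succ O$, $Y\succ O$ and*
$$X_j\bullet Y_j=O(\epsilon),\qquad|(A^*Y-Mz-q)_j|=O(\epsilon)\qquad\text{for every }j.$$
*The constants depend only on $K,d,\gamma,\rho$.*

*Proof:* On $(0,\tau^0]$, the function $r$ is nonincreasing and bounded below by a positive constant, and $\tau r(\tau)$ is nondecreasing. For small $c$, the lengths $\theta_k$ satisfy the upper bound of Theorem 2.8 by Lemma 3.3, and $\theta_k\le1/(2d)$. Moreover,
$$\theta_{k+1}/\theta_k\ge(1-\theta_k)^{d/2}\ge1/2.$$

By Theorems 2.7 and 2.8, both rules therefore need $O(\sum_{l\ge0}r(2^l\epsilon)^s)$ iterations. For general constraints, the terms decrease geometrically. For uncoupled constraints, there are $O(\log(2+\sigma/\epsilon))$ terms with $2^l\epsilon\le\sigma+\epsilon$, each at most $r(\epsilon)^s$. The remaining terms sum to $O(r(\epsilon)^s)$.

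The properties of the final point follow from (12) and the definition of $N_W$. ∎

We apply this to the control problem
$$\min\sum_{j=1}^mf_j(x_j,u_j)\quad\text{subject to}\quad x_{j+1}=\Phi x_j+\Psi u_j,\quad C_j(x_j,u_j)\succeq O,$$
where $x_1$ is given, the $f_j$ are convex quadratics and the $C_j$ are affine. Assume that the stage dimensions and coefficients are bounded. Assume also that a bounded trajectory is given on which the $C_j$ are uniformly positive definite. All these bounds are understood to be uniform in $j$ and $m$.

**Corollary 3.5.** *Under these assumptions, the following iteration bounds hold independently of the horizon $m$.*

*(i) Let $\Phi$ have spectral radius less than one. Let $C_j$ depend only on $u_j$ and confine it to a uniformly bounded set. If $\nabla^2f_j\succeq\mathrm{diag}(O,\sigma I)$ with $0<\sigma\le1$, the long-step and short-step rules need $O(\sigma^{-1/2}\log(1/\epsilon))$ and $O(\sigma^{-1/4}\log(1/\epsilon))$ iterations, respectively.*

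*(ii) Let $(\Phi,\Psi)$ be stabilizable, and let the sets $\{(x,u):C_j(x,u)\succeq O\}$ be uniformly bounded. The two rules need $O(\epsilon^{-1})$ and $O(\epsilon^{-1/2})$ iterations. If the $\nabla^2f_j$ are uniformly positive definite, they need $O(\epsilon^{-1/2})$ and $O(\epsilon^{-1/4})$ iterations.*

*Proof:* Translate the given trajectory to the origin. Choose $\Theta$ such that $\Phi+\Psi\Theta$ has spectral radius less than one, with $\Theta=O$ in (i). Put $z_j=u_j-\Theta x_j$. Then $(x_j,u_j)=\sum_{l\le j}T_{jl}z_l$, where $\|T_{jl}\|=O(e^{-2a(j-l)})$ for some $a>0$.

The blocks of $A$ and of $M=T^T\mathrm{diag}(\nabla^2f_j)\,T$ are thus $O(e^{-2a|j-l|})$, and those of $q$ are bounded. Hypothesis 3.1 holds with $\mathrm{dist}(j,l)=a|j-l|$ and $d=1$.

In (i), the constraints are uncoupled and $M\succeq\sigma I$. In the last case of (ii), $M$ is uniformly positive definite because $|z_j|^2\le(1+\|\Theta\|^2)(|x_j|^2+|u_j|^2)$. Apply Theorem 3.4. ∎

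Eliminating $dY$ by (4) turns (2) into an unconstrained linear-quadratic control problem. A Riccati recursion solves it in $O(m)$ operations [11]. So in case (i), for fixed $\sigma$, all Newton systems together cost $O(m\log(1/\epsilon))$ operations. The classical short-step analysis gives $O(m^{3/2}\log(1/\epsilon))$.

## 4 Lower Bounds

A *predictor-corrector sequence* starts at (11) and takes steps (3), with every point in $N_W(\gamma,\tau)$ for its value $\tau>0$. The values $\beta\in\{0,1\}$ and $\alpha\in[0,1]$ and the scalings may be chosen arbitrarily at each step, with full knowledge of the problem. Both rules in Theorem 3.4 generate such sequences.

**Theorem 4.1.** *There is $c>0$, depending only on $\gamma$ and $\rho$, with the following property. Let $p\in\{1,2\}$, $\sigma\ge0$, $\epsilon>0$ and $\sigma+\epsilon\le c$. Then some problem (9) satisfying Hypothesis 3.1 with $d=1$ and $K=20$ forces every predictor-corrector sequence to take at least*
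$$c\,(\sigma+\epsilon)^{-1/(2p)}\log(2+\sigma/\epsilon)$$
*steps to reach $\tau\le\epsilon$. The problem has only interval constraints on scalar variables. Its matrix $M$ is tridiagonal, and is symmetric if $p=2$.*

The problem consists of many chains of length $\ell$. The central path of each chain turns sharply when its last variable approaches a bound. We stagger these events so that, over the relevant range of $\tau$, some chain is always turning.

*Proof:* Constants in this proof depend only on $\gamma$ and $\rho$. Put $a=1-\gamma$ and $b=2(1+\rho\gamma)$.

*Construction.* Let $\ell$ be a positive integer, to be fixed at the end, such that $H=\ell^p$ satisfies $\sigma H\le1/2$. Let $N$ be the $\ell\times\ell$ matrix with $1$ on the diagonal and $-1$ just below it. Put
$$S=N+\sigma I\quad(p=1),\qquad S=N^TN+\sigma I\quad(p=2).$$
Write $\mathbf 1$ for the all-ones vector and $\mathbf e$ for the last unit vector. Then $z^TSz\ge\sigma|z|^2$, $S\mathbf 1\ge0$, and $S$ is a nonsingular M-matrix. We use two standard properties of such matrices [1].

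- For diagonal $D\ge0$, we have $0\le(S+D)^{-1}\le S^{-1}$ entrywise.
- If every index $j$ has $v_j\le0$ or $(Sv)_j\le0$, then $v\le0$.

Let $S_0=S-\sigma I$. Its inverse is the lower triangular matrix of ones if $p=1$, and has the entries $\min(j,l)$ if $p=2$. Since $0\le S^{-1}\le S_0^{-1}$ and $S^{-1}=S_0^{-1}-\sigma S_0^{-1}S^{-1}$,

$$0\le(S^{-1})_{jl}\le H/\ell,\qquad (S^{-1}\mathbf 1)_\ell\ge H/4. \tag{15}$$

For $t\in[0,1]$, *chain $t$* has variables $z\in[0,1]^\ell$ and the operator $f(z)=S(z+t\mathbf e)$. Our problem is the direct sum of these chains over a fine grid of $t$ containing $0$ and $1$, together with one extra variable $z\in[0,1]$ having $f(z)=z$.

Number the variables consecutively, and take $X_j=\mathrm{diag}(z_j,1-z_j)$ and $\mathrm{dist}(j,l)=|j-l|$. With the origin moved to $\frac12\mathbf 1$, Hypothesis 3.1 holds with $K=20$, $d=1$ and $q=f(\frac12\mathbf 1)$. We keep the unshifted variables below.

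At a diagonal point, the unsymmetrized Newton equations have a diagonal solution. It solves (2) for every scaling. By uniqueness, the iterates remain diagonal, say $Y_j=\mathrm{diag}(y_j,y_j')$. Since $A^*\bar X^{-1}=0$, equation (12) becomes
$$f(z)=y-\pi,\qquad\text{where }\ \pi=y'-\tau q/\tau^0.$$
The neighborhood gives

$$a\tau\le z_jy_j\le b\tau,\qquad a\tau\le(1-z_j)y_j'\le b\tau. \tag{16}$$

We always have $\pi_j\ge-\tau$. If $z_j\le1/2$, then $y_j'\le2b\tau$ and $\pi_j\le(2b+1)\tau$.

*(i) No step reduces $\tau$ by more than a constant factor.* For the extra variable, $z^2=zy-z\pi\le(b+1)\tau$. If $z\le1/2$, then $y=z+\pi=O(\sqrt\tau)$. Otherwise $y\le2b\tau=O(\sqrt\tau)$. By (16), both $z$ and $y$ are of exact order $\sqrt\tau$.

A predictor step gives $z(\alpha)/z+y(\alpha)/y=2-\alpha\ge1$. Hence $\tau(\alpha)\ge c_0\tau$ for a constant $c_0\in(0,1)$.

In (ii)–(iv), consider an iterate with $\tau>\epsilon$, and put
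$$R=\sqrt{\tau H},\qquad h=2R\sqrt{b/\ell}.$$
Assume that $R\le R_0$ and $\ell\ge\ell_0$, where $R_0<1$ is a sufficiently small constant and $\ell_0$ is a sufficiently large one. In chain $t$, write $Z=z+t\mathbf e$, so that $SZ=y-\pi$.

*(ii) If $t=0$ or $z_\ell\ge h$, then $Z\le C_1R\mathbf 1$ and $Z_\ell\ge c_1R$, where $C_1=2b+2$ and $c_1=a/(8C_1)$.* Let
$$v=Z-R\mathbf 1-S^{-1}\left[(b\tau/R+\tau)\mathbf 1+(b\tau/h)\mathbf e\right].$$
If $z_j>R$, or if $j=\ell$ and $z_\ell\ge h$, then (16) gives $(Sv)_j\le0$. At every other index, $Z_j=z_j\le R$, and so $v_j\le0$. Thus $v\le0$. By (15),
$$Z_j\le R+bR+R^2+\frac{bR^2}{h\ell}\le C_1R.$$
For small $R_0$, it follows that $Z_j\le1/2$ and
$$y_j-\pi_j\ge\frac{a\tau}{C_1R}-(2b+1)\tau\ge\frac{a\tau}{2C_1R}.$$
Now (15) gives $Z_\ell\ge c_1R$.

*(iii) For any prescribed $k$, a fine enough grid ensures that, at each such iterate within the first $k$ steps, some chain has $h\le z_\ell\le2h$.* By (ii), chain $0$ has $z_\ell\ge c_1R>2h$ when $\ell_0$ is large. Chain $1$ has $z_\ell<h$, since otherwise (ii) would give $1\le Z_\ell\le1/2$. It remains to compare adjacent chains.

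The Newton equations split into one system for each chain. The new state $(z,y,y')$ of a chain is a smooth function of its old interior state and of $t,\tau,\alpha,\beta$. The states satisfying $f(z)=y-\pi$ and (16), for $t\in[0,1]$ and $\tau\in[\epsilon,\tau^0]$, lie in a compact set of interior states. Indeed, $y_j-y_j'$ and $\min(y_j,y_j')$ are bounded, and (16) then bounds all variables away from the boundary.

The update is therefore Lipschitz on this set, with a constant independent of the grid. All chains start from the same state and use the same $\alpha$ and $\beta$. For a fine enough grid, adjacent chains thus differ by less than $2\sqrt{b\epsilon H/\ell}\le h$ during the first $k$ steps, for every sequence. This proves (iii).

*(iv) If some chain has $h\le z_\ell\le2h$, a predictor step has $\alpha\le C_2/\sqrt\ell$.* In that chain, let $D$ be diagonal with
$$D_{jj}=\frac{y_j}{z_j}+\frac{y_j'}{1-z_j}.$$
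Eliminating $dy$ and $dy'$ from the predictor equations gives $(S+D)\,dz=-SZ$. By (ii), all $z_j\le1/2$, so $(Dz)_j\le y_j+y_j'$. Consequently,
$$(S+D)(dz+Z/2)=\tfrac12(DZ-y+\pi)\le\tfrac12\left[(4b+1)\tau\mathbf 1+tD_{\ell\ell}\mathbf e\right].$$
By (16), $D_{\ell\ell}\le2b\tau/h^2=\ell/(2H)$. Multiply by $(S+D)^{-1}$, and use (15) and $t\le Z_\ell$. For small $R_0$,
$$dz_\ell\le-\frac{Z_\ell}2+(2b+1)R^2+\frac t4\le-\frac{c_1R}4+(2b+1)R^2\le-\frac{c_1R}8.$$
Since $z_\ell+\alpha\,dz_\ell>0$, we obtain $\alpha\le16h/(c_1R)=C_2/\sqrt\ell$, where $C_2=32\sqrt b/c_1$.

*Conclusion.* Put $c_2=c_0R_0^2/2$ and
$$\ell=\left\lfloor\big(c_2/(\sigma+\epsilon)\big)^{1/p}\right\rfloor.$$
Then $\sigma H\le1/2$. If $\sigma+\epsilon$ is small enough, also $\ell\ge\max\{\ell_0,4C_2^2\}$. Choose the grid in (iii) for
$$k=\left\lceil\frac{\sqrt\ell}{2C_2}\log(2+2\sigma/\epsilon)\right\rceil.$$

By (i), the first iterate with $\tau\le R_0^2/H$ has $\tau\ge c_0R_0^2/H\ge2(\sigma+\epsilon)$. From that iterate on, as long as $\tau>\epsilon$ and fewer than $k$ steps have been taken, each step multiplies $\tau$ by at least
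$$1-C_2/\sqrt\ell\ \ge\ e^{-2C_2/\sqrt\ell}.$$
Hence at least $k$ steps are needed to reach $\tau\le\epsilon$. ∎

Theorems 3.4 and 4.1 together give the following.

**Corollary 4.2.** *Consider problems of arbitrary size with uncoupled constraints that satisfy Hypothesis 3.1 with $d=1$ and $K=20$. For small $\sigma+\epsilon$, the least worst-case number of steps in which a predictor-corrector sequence reaches $\tau\le\epsilon$ is*
$$\Theta\big((\sigma+\epsilon)^{-1/2}\log(2+\sigma/\epsilon)\big).$$
*For the subclass with symmetric $M$, it is*
$$\Theta\big((\sigma+\epsilon)^{-1/4}\log(2+\sigma/\epsilon)\big).$$

In particular, for $\sigma=0$, no bound for these algorithms can be both independent of the size and polylogarithmic in $1/\epsilon$. This is so even for tridiagonal convex quadratic programs over a box.

## 5 Concluding Remarks

The classical analysis applies monotonicity once, to the whole problem. Applying a weighted version around each block replaces $n$ by the local size. For the locally coupled problems of Section 3, the long-step algorithm then has a size-independent iteration bound without being told anything about the coupling.

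Several questions remain. The polynomial factor in our long-step bound is the square of the short-step factor, and we do not know whether this loss is real. We have not proved sharpness for $d>1$, or for coupled constraints when $\sigma$ is much larger than $\epsilon$. Finally, Theorem 4.1 concerns algorithms in which all blocks share one step length and one parameter $\tau$. It leaves open whether choosing them locally can give a faster algorithm.
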